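# Fixed Subquadratic Pricing Networks Can Force Exponential Search Trees in Vehicle Routing on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Nasiri showed that pricing for vehicle routing with time windows is faster on a road network than on the associated multi-graph. They left open the design of suitable branching rules. We prove that, in the worst case, such a saving must be paid for in branching. For every ε ∈ (0,1), we construct directed planar instances with k customers that have a branch-and-price tree with at most k^ε leaves on the multi-graph, where pricing takes O(k^{2+ε}) time. On every fixed pricing network with at most k^{2−ε} arcs, they need 2^{k^{cε}} leaves, where c > 0 is an absolute constant. The bound is unconditional and allows arbitrary integer branching coefficients. It holds even if the pricing routine has an extra state variable with k^{cε} values, redesigned at every node of the tree.

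**Keywords:** Vehicle routing, branch-and-price, lower bounds, monotone circuits.

## 1 Introduction

When customers have time windows, a vehicle on a road network may have to choose between a cheap path and a quick one. Garaix *et al.* [8] handle this by putting all efficient paths between customers into a multi-graph. Letchford & Nasiri [12] price routes on the road network itself, and show that this is faster. Their paper ends by observing that a full algorithm would need branching rules suited to the road network.

We ask how far their improvement can be carried beyond the root node. Their routine gains speed because, at a junction, it forgets where a vehicle came from. Branching constraints that need this information are then no longer available. One might hope to compensate with more elaborate disjunctions, with a representation intermediate between the road network and the multi-graph, or with a small extra state variable tailored to the current branching constraints.

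We construct instances on which all three remedies fail, even in combination. With k customers, the multi-graph admits a tree with k^ε leaves. Any pricing network that is fixed at the root and has at most k^{2−ε} arcs needs 2^{k^{cε}} leaves, unless the extra state variable takes more than k^{cε} values. All of these networks have the same LP bound. The exponent 2 cannot be increased, since the multi-graph gives a network with O(k^{2+ε}) arcs.

The result is asymptotic, and our constant c is tiny. It concerns the smallest trees that exist, and says nothing about how to find them.

Section 2 discusses earlier work and Section 3 states the theorem. The instances are built in Section 4, and the small tree in Section 5. Section 6 reduces the lower bound to a statement about monotone circuits, which is proved in Section 7. Section 8 concludes.

## 2 Literature Review

Subsection 2.1 concerns road networks, Subsection 2.2 branching, and Subsection 2.3 the lower bound techniques on which we build.

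### 2.1 Routing on road networks with time windows

In the *Steiner m-TSPTW* [12], we are given a directed road network with arc set Ã, a depot, a customer set C and a horizon T. Each arc has a positive integer cost and time. Each customer has a service time and a window in which service must start. A route leaves the depot at time 0 and returns by time T. It may wait, and it may pass a customer without servicing it. We seek a cheapest set of routes that services every customer.

When repeated service is allowed, pricing takes O(|Ã|T) time on the road network and O(|C|²T²) time on the multi-graph [12]. Ben Ticha *et al.* [2] later built a full branch-and-price algorithm on the road network, and compared the two approaches experimentally. We know of no published worst-case comparison of their tree sizes.

### 2.2 Branching in column generation

A linear constraint on the arc flows of a pricing network changes only the arc costs in the pricing problem; see de Lima *et al.* [13] and Yamin *et al.* [17]. Other rules, such as those of Ryan & Foster [16] and Bode & Irnich [3], require the routine to remember more. It is also known that additional variables can make cutting planes stronger [4]. Our instances exploit this effect: certain multi-graph flows act as products of road-network flows.

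### 2.3 Lower bounds

Branch-and-bound with general disjunctions can simulate split cuts [1, 9]. Dadush & Tiwari [6] and Dey *et al.* [7] gave exponential lower bounds for it. Gläser & Pfetsch [9] gave the first superpolynomial bound for compact pure integer programs, by extending Pudlák's interpolation method [15]. These results concern a given set of variables. Here, the algorithm chooses its variables, and may add different ones in different parts of the tree.

We adapt the interpolation argument of [9] to this setting. The resulting loss is large, so a suitably strong circuit bound is needed. Its proof follows the scheme of Garg *et al.* [10]. Their index gadget would need exponentially many customers, so we use inner products instead. For this we draw on the partitions of Göös *et al.* [11] and the simulation of Chattopadhyay *et al.* [5]. The additional ingredient is Lemma 8.

## 3 A Drawback of Small Pricing Networks

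A *pricing network* is an acyclic digraph with a source, a sink and non-negative arc costs, in which some arcs are labelled with a customer. We require the following for each non-empty sequence of customers. The cheapest source–sink path with that label sequence costs the same as the cheapest feasible route servicing that sequence, or else neither exists.

The states and transitions of the routine in Section 5 of [12] form a pricing network with O(|Ã|T) arcs. Those of the multi-graph routine form one with O(|C|²T²) arcs.

The master LP has a variable λ_R ≥ 0 for each source–sink path R, and minimises cost subject to covering each customer at least once. Its value does not depend on the network. A *tree* branches at each internal node on a disjunction

$$\sum_R \theta_R\lambda_R\le\delta \quad\text{or}\quad \sum_R \theta_R\lambda_R\ge\delta+1,$$

where δ and the θ_R are integers of any size. The tree is *complete* if the LP at every leaf is infeasible or has value greater than OPT − 1.

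The tree has *memory* ρ if, for each of its nodes, there is a state variable with these properties:

- It takes values in {1,…,ρ} and starts at 1. Along a path, its next value is determined by its current value and the arc traversed.
- For every constraint between the root and that node, θ_R is a sum over the arcs of R of terms that depend only on the arc and the current value.

Pricing at that node is then a shortest path problem at most ρ times as large as at the root. Memory 1 permits all integer disjunctions on arc flows. It therefore permits all split cuts in those flows, at two extra leaves per cut.

**Theorem 1** *Let c = 10⁻⁶ and 0 < ε < 1. There are Steiner m-TSPTW instances with arbitrarily large k = |C|, on directed planar road networks with O(k) arcs (some of them parallel) and T ≤ k^{ε/2}, such that:*

*(a) The multi-graph has a complete tree with memory 1 and at most k^ε leaves. Each of its disjunctions is on the total flow over a set of multi-graph arcs.*

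*(b) On any pricing network with at most k^{2−ε} arcs, every complete tree with memory at most k^{cε} has at least 2^{k^{cε}} leaves.*

For ε ≤ 1/2, part (b) applies to the routine of [12], whose network has O(k^{1+ε/2}) arcs. All feasible routes in these instances are elementary, so insisting on elementary routes changes nothing.

## 4 Construction of the Instances

We first write down an infeasible 0-1 system, and then turn it into a road network. Throughout, q is a prime that is sufficiently large in terms of ε, and

$$n=q+1,\quad V=\mathbb F_q^{20000},\quad M=|V|,\quad d=M^{\lceil 20/\varepsilon\rceil},\quad D=\{1,\dots,d\}.$$

We write [n] for {1,…,n}.

### 4.1 A pigeonhole system

For any x, y ∈ Vⁿ, two of the n inner products ⟨x_γ, y_γ⟩ coincide. A *collision* is a tuple e = (γ, γ′, a, a′, b, b′), with γ < γ′ in [n] and a, a′, b, b′ ∈ V, such that ⟨a,b⟩ = ⟨a′,b′⟩. Let E be the set of collisions, so that |E| ≤ n²M⁴. Let A_e(x) be the indicator of (x_γ, x_γ′) = (a,a′), and B_e(y) that of (y_γ, y_γ′) = (b,b′).

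**Lemma 1** *There is a family ℋ of M² maps from D to V such that, given any 2n subsets of D of size M², some h ∈ ℋ maps each of them onto V.*

**Proof.** A random map fails for given subsets with probability at most 2nM·exp(−M) ≤ exp(−M/2). So M² independent maps all fail with probability at most exp(−M³/2). There are at most exp(2nM² ln d) choices of subsets, and 4n ln d < M. □

The system has binary variables r_h, s_{γi}, t_{γi}, A_e and B_e, for h ∈ ℋ, γ ∈ [n], i ∈ D and e ∈ E. Write s_γ(h,a) for the sum of s_{γi} over all i with h(i) = a, and define t_γ(h,b) likewise. The constraints, for all γ, h and e = (γ, γ′, a, a′, b, b′), are

$$\sum_h r_h=1,\qquad \sum_i s_{\gamma i}=1,\qquad \sum_i t_{\gamma i}=1, \tag{1}$$

$$r_h+s_\gamma(h,a)+s_{\gamma'}(h,a')+(1-A_e)\le 3, \tag{2}$$

$$r_h+t_\gamma(h,b)+t_{\gamma'}(h,b')+(1-B_e)\le 3, \tag{3}$$

$$A_e+B_e\le 1. \tag{4}$$

Thus r selects a map h, which turns the indices selected by s and t into vectors x and y. Constraints (2)–(4) forbid a collision between them.

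### 4.2 The road network

A *literal* is a variable or one minus a variable. Each constraint says that a sum of literals lies between two bounds, and we call its list of literals an *ordinary block*. For each γ we add a *crossing block*, which lists the 2d literals s_{γi} and 1 − t_{γj}. Number the blocks 1,…,P, and let N be the total number of occurrences of literals. Every variable occurs in at least two blocks, and at most once in each.

The network has a depot, a junction called the *hub*, and N customers of each of three kinds: *early*, *middle* and *late*.

Each occurrence has one early and one middle customer. For a given variable, denote these by u_1, v_1, u_2, v_2, …, with cyclic indices. We add the *ring arcs* (u_l, v_l), which stand for the value 1, and (u_{l+1}, v_l), which stand for the value 0. A ring arc into v_l is *true* if its value makes the literal of v_l equal to 1, and *false* otherwise.

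Each middle customer has a single *exit arc*. For the literal 1 − t_{γj} in a crossing block, it leads to a private junction. In all other cases it leads to the hub.

Late customers are entered by *entry arcs*, which are also designated true or false.

- Suppose an ordinary block has ℓ literals and bounds 0 ≤ ℓ₁ ≤ ℓ₂ ≤ ℓ. It has ℓ late customers, all entered from the hub. Of these, ℓ₁ have only a true entry arc, ℓ − ℓ₂ have only a false one, and the rest have both.
- Crossing block γ has late customers w_{γj} and w′_{γj}, for j ∈ D. Each has one entry arc from the hub and one from the private junction of 1 − t_{γj}. The arcs into w_{γj} are true and those into w′_{γj} are false.

The full list of arcs is as follows, where p is the number of the block concerned.

| Arc | Time |
|---|---|
| depot to hub, hub to depot | 1 |
| hub to early customer, late customer to hub | 1 |
| true ring arc | 1 |
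| false ring arc | 2 |
| exit arc | 2p |
| true entry arc | 2(P − p) + 2 |
| false entry arc | 2(P − p) + 1 |

All service times are 2. The early, middle and late windows are [2,2], [5,6] and [2P+9, 2P+9], respectively. We set T = 2P + 14. The cost of an arc is 3T minus its time.

Deleting the hub and the depot leaves isolated nodes and disjoint cycles with trees attached. That graph is outerplanar, so the network is planar. It has k = 3N customers and O(k) arcs. Since P ≤ M⁷ and no block has more than 2d + 2 literals, we have T ≤ M⁸ and d ≤ k ≤ M⁸d. Consequently,

$$M^{20}\le k^{\varepsilon},\qquad T\le k^{\varepsilon/2},\qquad k^{2-\varepsilon}\le d^2/M^4,\qquad k^{c\varepsilon}\le q/4. \tag{5}$$

The last inequality follows from k^ε ≤ M²⁹ = q^{580000}.

### 4.3 Tight routes

Let c* = 21T − (2P + 7). A route is *tight* if it services three customers and costs c*.

**Lemma 2** *A feasible route with j ≥ 1 services costs at least jc\*/3, with equality only if it is tight. The tight routes are exactly the seven-arc routes that service an early, a middle and a late customer, where the last two belong to the same block and the ring and entry arcs are both true or both false.*

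**Proof.** The windows allow at most one service of each kind, in the order early, middle, late. A route with j ≤ 2 services has at least j + 3 arcs, so it costs at least (3j + 8)T > jc*/3. A route with three services has at least seven arcs. If it has more, it costs at least 23T > c*. If it has exactly seven, it costs c* plus the time spent waiting before its last service.

Without waiting, the vehicle finishes the exit arc of block p at time 2p + 7 if its ring arc was true, and 2p + 8 otherwise. It then reaches a late customer at time 2P + 9 exactly when the entry arc has the same block and truth value. □

By Lemma 2, every LP solution costs at least Nc*. A solution of cost Nc*, which we also call *tight*, uses only tight routes and covers each customer exactly once. Let φ(i,j) be the total weight of routes that service j immediately after i. This is the flow over the multi-graph arcs from i to j. Let v_{γi} be the middle customer of s_{γi} in crossing block γ.

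**Lemma 3** *In a tight solution, φ(u_l, v_l) is the same for all occurrences of a variable. These common values lie in [0,1] and satisfy (1)–(4). Moreover,*

$$\sum_j\varphi(v_{\gamma i},w_{\gamma j})=s_{\gamma i},\qquad \sum_i\varphi(v_{\gamma i},w_{\gamma j})=t_{\gamma j}. \tag{6}$$

**Proof.** Since v_l and u_{l+1} are covered once, both φ(u_l, v_l) and φ(u_{l+1}, v_{l+1}) equal 1 − φ(u_{l+1}, v_l). Hence the true routes through a middle customer have total weight equal to the value of its literal. In an ordinary block, the late customers force the total weight of true routes to lie in [ℓ₁, ℓ₂].

Every true route through v_{γi} continues to some w_{γj}, which gives the first equation in (6). The second holds because w_{γj} receives weight 1 − t_{γj} from its private junction. □

Fix binary values for the variables of a block. A *plan* is a set of tight routes that uses the ring arcs for those values and services each middle and late customer of the block once. An ordinary block has a plan whenever its constraint holds. Crossing block γ has one whenever s_γ and t_γ select single indices i and j:

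- Send v_{γi} to w_{γj}. We call this the *central* route.
- Use the private junctions to service w′_{γj}, and w_{γj′} for all j′ ≠ j.
- Match the customers v_{γi′}, i′ ≠ i, to the customers w′_{γj′}, j′ ≠ j, in any way.

If all blocks use the same values, each early customer is serviced once as well.

Now take a surjective h ∈ ℋ, and vectors x and y with exactly one collision. The corresponding assignment satisfies every constraint except one of type (4). Use plans for all other blocks. In the remaining block, let one true vehicle take a false entry arc and wait one time unit. This shows that OPT ≤ Nc* + 1.

## 5 Branching on the Multi-Graph

We build a tree in which no leaf admits a tight solution. It follows that OPT = Nc* + 1 and that the tree is complete.

To *scan* a list of flows, branch on whether the first is at least 1 or at most 0. In the latter case, continue with the next one.

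**Proof of Theorem 1(a).** Scan the variables r_h, using the flows that represent them in Lemma 3. By (1), the node at which all are zero has no tight solution. At the node with r_h ≥ 1, define

$$\omega_{\gamma ab}=\sum_{i:\,h(i)=a}\ \sum_{j:\,h(j)=b}\varphi(v_{\gamma i},w_{\gamma j}).$$

In a tight solution, (1) and (6) give Σ_{a,b} ω_{γab} = 1 for each γ. They also show that ω_{γab} = 1 implies s_γ(h,a) = t_γ(h,b) = 1.

For z ∈ 𝔽_q, let Ω_z be the sum of all ω_{γab} with ⟨a,b⟩ = z. No two terms of Ω_z can both equal 1. For the same γ this is immediate, and for different γ it would contradict (2)–(4).

For each z in turn, branch on Ω_z ≤ 1 or Ω_z ≥ 2. On the second branch, scan the terms of Ω_z. Wherever a term is at least 1, scan the remaining terms. Each resulting leaf either has two terms that are at least 1, or has at most one non-zero term. In neither case is there a tight solution.

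At the remaining node, Ω_z ≤ 1 for all q values of z. A tight solution would have Σ_z Ω_z = q + 1, so there is none. The number of leaves is at most M²(q(nM² + 1)² + 1) + 1 ≤ M⁷ ≤ k^ε. □

## 6 Branching on Smaller Networks

Fix a pricing network with at most d²/M⁴ arcs, and a complete tree on it with memory ρ ≤ q and S leaves. By (5), it suffices to prove that S ≥ 2^{q/4}.

### 6.1 Nodes at which routes merge

A source–sink path with three labels costs at least c*. Call it *tight* if equality holds. The following counting argument is of the kind used by Nechiporuk [14] for rectifier networks.

**Lemma 4** *For each γ, there are a node of the network and sets D_γ, D′_γ ⊆ D of size M² with the following property. One can choose a path from the source to that node for each i ∈ D_γ, and a path from that node to the sink for each j ∈ D′_γ, so that every concatenation is tight and represents the central route through v_{γi} and w_{γj}.*

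**Proof.** For a node o, let D(o) contain i if some tight path through o has, before o, exactly the labels of the two ends of the true ring arc into v_{γi}. Let D′(o) contain j if some tight path through o has, after o, exactly the label w_{γj}.

Take such paths for i ∈ D(o) and j ∈ D′(o), and exchange their parts after o. The new paths have three labels each and total cost 2c*, so both are tight. It is therefore enough to find a node at which both sets have at least M² elements.

Suppose there is none, and call a set *small* if it has fewer than M² elements. For each (i,j) ∈ D², choose a tight path for its central route. At all nodes o between its second and third labelled arcs, we have i ∈ D(o) and j ∈ D′(o). Charge (i,j) to an arc as follows.

- If D′ is small at the first of these nodes, charge the arc labelled v_{γi}.
- Otherwise, if D is small at the last of them, charge the arc labelled w_{γj}.
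- Otherwise, D is small at the first node but not at the last. So some unlabelled arc (o,o′) between them has D(o) small and D(o′) not small. Then D′(o′) is small, and we charge this arc.

Every arc is charged fewer than M⁴ times. The network thus has more than d²/M⁴ arcs, a contradiction. □

### 6.2 A family of LP solutions

By Lemma 1, some h ∈ ℋ maps every D_γ and D′_γ onto V. For each a ∈ V, choose a *representative* with image a in each of these sets. Let R(γ,a,b) be the path from Lemma 4 for the representatives of a in D_γ and b in D′_γ. For every other tight route, fix any tight path that represents it.

Given x, y ∈ Vⁿ, let r select h, and let s_γ and t_γ select the representatives of x_γ and y_γ. Put A_e = A_e(x) and B_e = B_e(y). Then (1)–(3) hold. Identifying plans with incidence vectors of paths, we define an integer vector λ(x,y) by adding one contribution per block.

- For each constraint in (1)–(3), take a plan. It can be chosen to depend on x alone or on y alone.
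- For a constraint (4), let p₀₀, p₁₀ and p₀₁ be plans for its three feasible assignments. Take A_e(x)p₁₀ + B_e(y)p₀₁ + (1 − A_e(x) − B_e(y))p₀₀.
- For crossing block γ, take a plan with central path R(γ, x_γ, y_γ), and choose its matching as follows. Reserve M − 1 non-representative indices on each side. Match the M − 1 unselected representatives of each side to the reserved indices of the other, and match the rest in a fixed way. Each non-central path then depends on x alone or on y alone.

Thus, for some integer vectors λ′(x) and λ″(y),

$$\lambda(x,y)=\lambda'(x)+\lambda''(y)+\sum_\gamma \mathbf 1_{R(\gamma,x_\gamma,y_\gamma)}. \tag{7}$$

This vector costs Nc* and covers each customer exactly once, but it can have negative entries. Suppose that x and y are drawn independently, from distributions such that

$$\mathbb E\,A_e(x)+\mathbb E\,B_e(y)\le 1\qquad(e\in E). \tag{8}$$

Then 𝔼λ(x,y) is non-negative, so it is an LP solution of cost OPT − 1. It cannot satisfy all the branching constraints of any leaf.

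Now consider a node τ of the tree. For each γ, call a, a′ ∈ V *equivalent* if θ_{R(γ,a,b)} − θ_{R(γ,a′,b)} is independent of b for every constraint leading to τ. This holds whenever the paths for a and a′ reach the node of Lemma 4 with the same value of the state variable. Hence there are at most ρ classes.

The products of classes partition Vⁿ into at most ρⁿ *cells*. The root has one cell. The two children of a node have the same cells, and these refine the cells of their parent.

By (7), when x ranges over one cell of the children, their two constraints evaluated at λ(x,y) take the form

$$f(x)+g(y)\le 0\qquad\text{and}\qquad -f(x)+(1-g(y))\le 0, \tag{9}$$

with integer-valued f and g. We fix f and g for each such cell, and keep them on all its subcells further down the tree. Note that the form (9) is symmetric in the two children.

### 6.3 From trees to circuits

A *monotone real circuit* is a sequence of nodes, each of which is an input, a constant, or a non-decreasing real function of at most two earlier nodes. The last node is the output, and the *size* is the number of nodes. A circuit with inputs indexed by E is *separating* if it outputs 1 on every A(x) and 0 on every **1** − B(y).

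The next proof follows Gläser & Pfetsch [9], including their binary search. The cells are the main addition.

**Lemma 5** *Let Λ = ⌈log₂(Mⁿ + 1)⌉. There is a separating circuit of size at most*

$$2\rho^n(|E|+S)\,S^{\log_2(4\Lambda+1)}.$$

**Proof.** Take a node τ and one of its cells Z, and let f_l(x) + g_l(y) ≤ 0 be the constraints leading to τ. We build a circuit F_{τ,Z}(ζ,α). For ζ ∈ {0,1}^E and integers α_l, its output will be binary and satisfy:

(i) It is 1 if some x ∈ Z has A(x) ≤ ζ and f_l(x) ≤ α_l for all l.

(ii) It is 0 if some y has B(y) ≤ **1** − ζ and g_l(y) ≤ −α_l for all l.

At the root, this is a separating circuit.

*Leaves.* No distributions on Z and Vⁿ satisfy both (8) and all the inequalities 𝔼f_l + 𝔼g_l ≤ 0. By Farkas' lemma, there are vectors μ, ν ≥ 0 such that

$$\mu\cdot(A(x)+B(y)-\mathbf 1)+\sum_l\nu_l\,(f_l(x)+g_l(y))>0\qquad(x\in Z,\ y\in V^n).$$

Output 1 exactly when μ·ζ + ν·α is at least the minimum over Z of μ·A(x) + Σ_l ν_l f_l(x). This satisfies (i) and (ii), and needs at most 2(|E| + S) nodes.

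*Internal nodes.* Let τ′ and τ″ be the children, in the order (9), where τ′ has no more leaves below it than τ″. We build one circuit for each of their cells Z′ ⊆ Z, and take the maximum of the outputs.

Choose integers β₀ > β₁ > … > β_{2^Λ−1} so that each value of f on Z′ is some β_j with j ≥ 1, and β₀ ≥ 1 − g(y) for all y. Let j* be the largest j ≥ 1 with F_{τ′,Z′}(ζ,α,β_j) = 1, or 0 if there is none. The circuit for Z′ outputs F_{τ″,Z′}(ζ,α,−β_{j*}).

If x ∈ Z′ is as in (i), then β_{j*} ≤ f(x), so the output is 1. If y is as in (ii), then β_{j*} ≥ 1 − g(y), so the output is 0.

It remains to compute j* monotonically. We find its bits in Λ rounds. Suppose a node holds the integer j formed by its first t bits. The next bit is the output of F_{τ′,Z′} when the last input is the β with index (2j + 1)2^{Λ−t−1}.

Fix an increasing bijection σ: ℝ → (0,1). Make a copy of F_{τ′,Z′} in which each node value u is replaced by j + σ(u). Each copied input or constant is a non-decreasing function of j and at most one original input. Each copied gate is non-decreasing on the arguments that can occur, since the integer part takes priority. Being bounded, these functions extend to non-decreasing functions of all real arguments. One more gate maps the copied output j + σ(u) to 2j + u. After the last round, a gate maps j* to −β_{j*}.

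*Size.* Let s(τ) be the total size over all cells of τ. We have shown that s(τ) ≤ s(τ″) + 4Λs(τ′), and that s(τ) ≤ 2ρⁿ(|E| + S) at a leaf. For η = log₂(4Λ + 1) and S′ ≤ S″, convexity gives (S″)^η + 4Λ(S′)^η ≤ (S′ + S″)^η. The bound follows by induction. □

In the next section we prove the following.

**Theorem 2** *For all sufficiently large primes q, every separating monotone real circuit has more than q^{2n} nodes.*

**Proof of Theorem 1(b).** We have ρ ≤ q, Λ ≤ q² and |E| ≤ M⁵. Lemma 5 and Theorem 2 therefore give qⁿ ≤ 4M⁵S^{3 log₂ q}. Since M is a fixed power of q, it follows that log₂ S ≥ n/3 − O(1) ≥ q/4. □

## 7 The Circuit Lower Bound

Call a pair (x,y) *clean* on I ⊆ [n] if the values ⟨x_γ, y_γ⟩, γ ∈ I, are distinct. A non-empty set X ⊆ Vⁿ is *(I,κ)-spread* if, for uniform x ∈ X,

$$\Pr[x_H=\alpha]\le (q^\kappa/M)^{|H|}\qquad\text{for all } H\subseteq[n]\setminus I,\ \alpha\in V^H.$$

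We use a standard operation [11]. Given a non-empty X, choose an inclusion-maximal H ⊆ [n]∖I for which some α has Pr[x_H = α] ≥ (q^κ/M)^{|H|}. The empty set qualifies, so H exists. Keep only the elements with x_H = α. By maximality, the result is (I ∪ H, κ)-spread. We call this *κ-restoring* X.

Subsection 7.1 shows that a short conversation cannot locate a collision in a product of spread sets. Subsection 7.2 shows that a short conversation suffices to find new spread sets. Subsection 7.3 combines the two.

### 7.1 Short conversations

Let κ = 2000, so that M = q^{10κ}. The two lemmas here adapt the method of [5] to 𝔽_q.

**Lemma 6** *Let X be (I,2κ)-spread and Y be (I,κ)-spread. At least half of the x ∈ X are* typical*, in the following sense. For every H ⊆ [n]∖I and z ∈ 𝔽_q^H, the set*

$$\{y\in Y:\langle x_\gamma,y_\gamma\rangle=z_\gamma\text{ for all }\gamma\in H\}$$

*has at least q^{−|H|}|Y|/2 elements and is (I ∪ H, 2κ)-spread.*

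**Proof.** Let χ be a non-trivial additive character of 𝔽_q. For ξ ∈ 𝔽_q^{[n]∖I}, G ⊆ [n]∖I and β ∈ V^G, put

$$b(x;\xi,G,\beta)=\mathbb E_{y\in Y}\Big[\chi\Big(\sum_\gamma\xi_\gamma\langle x_\gamma,y_\gamma\rangle\Big)\,\mathbf 1(y_G=\beta)\Big].$$

Suppose ξ has s ≥ 1 non-zero entries. Then b depends on only s coordinates of x. By Parseval's identity and the spread of Y, the sum of |b|² over all values of those coordinates is at most q^{κs} Pr[y_G = β]. The spread of X now gives

$$\mathbb E_{x\in X}\sum_\beta|b(x;\xi,G,\beta)|^2\le(q^{3\kappa}/M)^s.$$

For each s, there are at most q^{3s} vectors ξ, and at most q^{2s} sets G with |G| ≤ s/3. By Markov's inequality, the proportion of x that violate

$$|b(x;\xi,G,\beta)|\le (q^{-4}M^{-1/3})^s\quad\text{whenever } s\ge1,\ |G|\le s/3 \tag{10}$$

is at most Σ_{s≥1} (q^{3κ+13}M^{−1/3})^s < 1/2.

Let x satisfy (10). By Fourier inversion, the probability that y has the prescribed inner products on H, and also has y_G = β, is

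$$q^{-|H|}\sum_{\xi\in\mathbb F_q^H}\chi(-\xi\cdot z)\,b(x;\xi,G,\beta).$$

For G = ∅, the term ξ = 0 equals 1, and the others have total modulus below 1/2. This proves the size bound.

Now let G be disjoint from H, with |G| = g ≥ 1. There are at most q^{9g} terms with s < 3g, each of modulus at most (q^κ/M)^g. By (10), the other terms have total modulus at most M^{−g}. The conditional probability of y_G = β is thus at most 2(q^{(κ+9)g} + 1)M^{−g} ≤ (q^{2κ}/M)^g. □

A *conversation* is a deterministic protocol between a player who knows x and a player who knows y. Each message is one of n + 1 symbols. The messages so far determine who speaks next.

**Lemma 7** *Let |I| ≤ n/8. Let X and Y be (I,200)-spread and constant on I, with their pairs clean on I. Suppose that a conversation on X × Y has at most n messages, which determine a set K ⊆ [n] with |K| ≤ n/4. Then some pair in X × Y is clean on its own set K.*

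**Proof.** Insert dummy messages so that the players alternate. There are now at most 2n messages. We shrink X and Y and enlarge I, maintaining three properties:

- All pairs produce the same messages so far.
- The inner products on I are the same for all pairs, and distinct.
- The next speaker's set is (I,2κ)-spread, and the other set is (I,κ)-spread.

Define the *deficiency* of X as

$$\log_q\Big(M^{\,n-|I|}\max_\alpha\Pr[x_{[n]\setminus I}=\alpha]\Big),$$

and that of Y likewise. Deficiencies are non-negative, and enlarging I does not increase them. Initially they sum to at most 400n.

By symmetry, suppose the holder of x speaks. Keep the typical elements of X, and then those among them that send the most common message. This raises the deficiency by at most 2. Next, κ-restore X, fixing a set H of coordinates, and add H to I. This lowers the deficiency by at least κ|H|.

Choose distinct, unused inner products on H, and restrict Y accordingly. By Lemma 6, the deficiency of Y rises by at most |H| + 1, and the three properties hold with the roles exchanged.

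Each message thus adds at most 3 − (κ − 1)|H| to the total deficiency. So the number of indices added, including those in the current H, never exceeds 406n/1999 < n/4. In particular, unused inner products are always available.

At the end, K is fixed and |I ∪ K| ≤ 5n/8 ≤ q. One more application of Lemma 6 gives a pair with distinct, unused inner products on K∖I. □

### 7.2 Agreeing on coordinates

Consider the following *game*. Starting from I₀ = ∅, two players take turns to announce subsets I₁ ⊆ I₂ ⊆ … of [n]. They stop at the first t ≥ 2 with I_t = I_{t−1}. Both players' last announcements then equal the final set I. There are at most |I| + 2 moves. By sending the new indices of each move followed by an end mark, the players need at most 2|I| + 2 messages.

**Lemma 8** *Let X ⊆ Vⁿ be linearly ordered. Either player, when holding x ∈ X, has a strategy with these properties:*

*(i) Whenever the player announces a set I, there is an (I,200)-spread subset of X whose elements agree with x on I and are no lower than x in the order.*

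*(ii) For all but at most q^{−3n}Mⁿ* exceptional *elements x, the player adds at most n/16 indices in total, whatever the opponent does.*

**Proof.** The player maintains a set W containing x, initially X. On receiving a set I, the player first restricts W to the elements that agree with x on I.

Then W is partitioned as follows. Start with U = W. Apply 199-restoring to U, obtaining U′ ⊆ U and an index set H. Make the lowest ⌈|U′|/2⌉ elements of U′ into a part, delete that part from U, and repeat until U is empty. The player replaces W by the part that contains x, and announces the corresponding I ∪ H.

The highest ⌈|U′|/2⌉ elements of U′ form an (I ∪ H, 200)-spread set. None of them is lower than any element of the part. This proves (i).

For a set W that is constant on I, define

$$\Psi(W,I)=\sqrt{|W|\,M^{\,n-|I|}}\ \ge\ |W|.$$

By the Cauchy–Schwarz inequality, splitting W by the values of further coordinates, and adding those coordinates to I, does not increase the total of Ψ. A part W′ taken from a remainder U satisfies (q^{199}/M)^{|H|} ≤ 2|W′|/|U|. Summing over the parts of W gives

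$$\sum_{W'}q^{199|H|/2}\,\Psi(W',I\cup H)\le\sqrt{2M^{\,n-|I|}}\sum_{W'}\frac{|W'|}{\sqrt{|U|}}\le 3\,\Psi(W,I).$$

Here the last sum over parts is at most Σ_{j=1}^{|W|} j^{−1/2} ≤ 2√|W|.

Fix a complete sequence of announcements in which the player adds u indices. Apply these inequalities move by move, starting from Ψ(X,∅) ≤ Mⁿ. They show that at most 3^{n+2}q^{−199u/2}Mⁿ elements x are consistent with the sequence. There are at most (n + 2)(n + 3)ⁿ ≤ q^{2n} sequences, and 3^{n+2} ≤ qⁿ. Summing over the sequences with u > n/16 proves (ii). □

### 7.3 Walking down the circuit

**Proof of Theorem 2.** Suppose that a separating circuit has nodes F₁,…,F_L, with L ≤ q^{2n}. Put X₀ = Y₀ = Vⁿ. For t = 1,…,L, order X_{t−1} by increasing F_t(A(x)) and Y_{t−1} by decreasing F_t(**1** − B(y)), breaking ties arbitrarily. Lemma 8 gives strategies for both players, which we call *game t*. Delete the exceptional elements to obtain X_t and Y_t. In total, at most a fraction q^{−n} of Vⁿ is deleted on each side.

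Call node t *alive* if there are a set I with |I| ≤ n/8, and (I,200)-spread sets X ⊆ X_{t−1} and Y ⊆ Y_{t−1}, both constant on I, such that every pair in X × Y is clean on I and satisfies

$$F_t(A(x))>F_t(\mathbf 1-B(y)). \tag{11}$$

The output node is alive, with I = ∅, X = X_{L−1} and Y = Y_{L−1}.

Suppose that a gate t is alive, and let t′ and t″ be its predecessors, possibly equal. No element of its sets X and Y is exceptional for game t′ or game t″. So these games end with sets I′ and I″ of size at most n/8, and together they take at most n messages. By Lemma 7, some (x,y) ∈ X × Y is clean on I′ ∪ I″.

By monotonicity, this pair satisfies (11) at one of the predecessors, say t′. Lemma 8(i) supplies (I′,200)-spread subsets of X_{t′−1} and Y_{t′−1} that agree with x and y on I′. By the choice of orders, all their pairs satisfy (11) at t′. Hence t′ is alive.

Repeating this argument, we reach a constant or an input that is alive. A constant cannot satisfy (11). For the input of a collision e = (γ, γ′, a, a′, b, b′), inequality (11) says that A_e(x) = B_e(y) = 1 throughout X × Y. Then x_γ and x_γ′ are constant on X. Since X is spread, both γ and γ′ belong to I. This contradicts cleanness on I. □

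## 8 Conclusion

Moving from the multi-graph to the road network can speed up pricing and leave the LP bound unchanged, yet increase the size of the smallest search tree exponentially. On our instances the same increase occurs for every fixed pricing network with at most k^{2−ε} arcs, even with an extra state variable of k^{cε} values. In this sense, the quadratic size of the multi-graph is necessary.

The restriction on memory cannot simply be removed. On our instances, the tree of Section 5 can be run on the road network with memory M ≤ k^{ε/20}, by recording h(i) on leaving v_{γi}. We do not know whether other instances need memory k^{1−o(1)}. Nor do we know whether a similar bound holds when the whole network may be rebuilt at each node of the tree.
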